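\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Centering to Simplify Generalization Bounds in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the one-round and $R$-round generalization bounds of Gholami and Seferoglu for Federated Averaging (FedAvg). Both proofs replace the contribution of the data under study by its mean. We first apply this to a local model. The one-round bound then follows from two estimates, and its constant $2$ improves to the optimal $\sqrt2$. We then apply it to the gradient of a single sample. The $R$-round bound follows from one recursion and one Taylor expansion, with no use of the one-round bound, of uniform convergence, or of a convergence rate for stochastic gradient descent (SGD). The resulting inequality is stronger than the original: it has no model-complexity term, no heterogeneity term and no logarithmic factors, and it allows samples to be reused.
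\end{abstract}

\section{Introduction}

In federated learning, clients train on their own data and a server periodically averages their models \citep{mcmahan}. The generalization error of the averaged model is the amount by which its population risk exceeds its empirical risk. \citet{gs} prove two bounds on this error for smooth, strongly convex losses and non-iid clients, and base their FedALS algorithm on them. Their Theorem~4.1 treats one round of local empirical risk minimization (ERM). Their Theorem~4.3 treats $R$ rounds of local SGD.

The original proofs form a chain. A leave-one-out lemma introduces an independent copy of a client's dataset. This gives the one-round bound, which is then proved again for inexact minimizers. The $R$-round bound is obtained by inserting two outside results, a PAC bound and a convergence rate for SGD. We prove each theorem directly, guided by the following example.

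\begin{example}\label{ex}
Let the loss be $l(\theta,z)=\frac12(\theta-z)^2$ on the real line, and let the samples of client $k$ have mean zero and variance $\sigma_k^2$. If $R_k$ is that client's population risk, then
\[
R_k(\theta)-l(\theta,z)=\theta z+\tfrac12(\sigma_k^2-z^2).
\]
So the expected error of a trained model $\theta$ at a training sample $z$ is $\EX[\theta z]$. Any summand of $\theta$ that is independent of $z$ contributes nothing, however far it moves $\theta$ from the client's optimum.
\end{example}

For general losses, we remove the dependence on the data by centering and estimate the effect of doing so.

\textit{\underline{Contribution I:} One-Round Bound.} We replace one local model by its mean. The same decomposition, used once for the local model and once for the average, proves the theorem with an optimal constant. No second dataset or leave-one-out lemma is needed.

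\textit{\underline{Contribution II:} $R$-Round Bound.} We replace the gradient of one sample by the population gradient. Gradient steps are contractions, so the resulting displacements have a bounded sum over all samples. A Taylor expansion turns this into the theorem. None of the links in the original chain is used.

\section{Related Work}

The closest work is \citet{gs}, whose proofs are the only earlier ones of these two theorems that we know. We keep their way of bounding the cross term in the one-round bound, by Cauchy--Schwarz and inequality (\ref{self}) below. They build on \citet{barnes}, who use the round-averaged error studied here and compute the error of mean estimation as in Example~\ref{ex}. For Lipschitz losses, \citet{barnes} also bound the error by the deviation of a local model from its mean.

Our $R$-round proof is a stability argument, and its ingredients have precedents. Tracking two coupled runs of SGD through contractive steps comes from \citet{hardt}. \citet{niko} sum over the perturbed sample to handle every data-independent batch schedule. \citet{kuz} bring the gradient variance into stability bounds, and \citet{leiying} use smoothness and mean-square stability in place of a Lipschitz assumption. More recently, \citet{vary} bound the on-average stability of multipass preconditioned SGD in terms of the gradient covariance. Auxiliary runs in which part of the loss is replaced by its expectation appear in the leave-one-out analysis of matrix completion by \citet{ma}.

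In distributed learning, stability has been used for local SGD \citep{leisunliu}, for FedAvg \citep{sun}, and for decentralized SGD \citep{ye}. Those bounds involve training errors or measures of heterogeneity. Such terms do not arise in our $R$-round proof, because we expand the centered loss $R_k-l(\cdot,z)$, whose gradient is exactly the gradient noise.

\section{Background and Problem Statement}

\subsection{Preliminaries and Notation}

There are $K$ clients, all of which participate. Client $k$ has a weight $w_k>0$, with $\sum_k w_k=1$; \citet{gs} write this weight as $\mathcal K(k)$. Its dataset $S_k=(z_{k,1},\dots,z_{k,n_k})$ is drawn from a distribution $\mathcal D_k$. All samples are independent, and the $\mathcal D_k$ may differ arbitrarily.

As in the original proofs, a model is identified with its parameter vector $\theta\in\mathbb R^p$. Throughout, the loss $l(\cdot,z)$ is $\mu$-strongly convex and $L$-smooth for every $z$. Thus $f=l(\cdot,z)$ satisfies
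\begin{equation}\label{taylor}
\frac{\mu}{2}\|y-x\|^2\le f(y)-f(x)-\inpr{\nabla f(x)}{y-x}\le\frac L2\|y-x\|^2 .
\end{equation}
Each of our two proofs uses one textbook consequence of (\ref{taylor}):
\begin{align}
\|\nabla f(x)\|^2&\le 2L\,\big(f(x)-\min f\big),\label{self}\\
\big\|\big(x-\eta\nabla f(x)\big)-\big(y-\eta\nabla f(y)\big)\big\|&\le(1-\eta\mu)\|x-y\|\qquad\text{for }0\le\eta\le\tfrac{2}{L+\mu}.\label{contract}
\end{align}
For (\ref{self}), put $y=x-\nabla f(x)/L$ in (\ref{taylor}). For (\ref{contract}) with $f\in C^2$, note that the eigenvalues of $I-\eta\nabla^2f$ lie in $[1-\eta L,1-\eta\mu]$ and that $\eta L-1\le1-\eta\mu$. The general case follows by mollifying $f$, which preserves (\ref{taylor}).

\subsection{Generalization Error}

The empirical and population risks of client $k$ are
\[
R_{S_k}(\theta)=\frac1{n_k}\sum_{i=1}^{n_k}l(\theta,z_{k,i}),\qquad R_k(\theta)=\EX_{z\sim\mathcal D_k}l(\theta,z),
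\]
where the latter is assumed finite. Averaging (\ref{taylor}) shows that both risks satisfy (\ref{taylor}) and that $\nabla R_k=\EX_z\nabla l(\cdot,z)$. The generalization error of a model $\theta$ is
\[
\Delta(\theta)=\sum_{k}w_k\big[R_k(\theta)-R_{S_k}(\theta)\big].
\]
We write $\rms{X}=(\EX\|X\|^2)^{1/2}$. By Fubini's theorem,
\begin{equation}\label{indep}
\EX R_k(u)=\EX l(u,z_{k,i})\qquad\text{if $u$ is independent of $z_{k,i}$ and $\rms{u}<\infty$.}
\end{equation}

\subsection{Federated Learning}

In FedAvg, all clients start from a common point. At step $t=0,\dots,R\tau-1$, client $k$ applies to its model the map
\[
G_{k,t}(\theta)=\theta-\frac{\eta_t}{|\mathcal B_{k,t}|}\sum_{i\in\mathcal B_{k,t}}\nabla l(\theta,z_{k,i}),
\]
where $\eta_t\ge0$ is the learning rate and $\mathcal B_{k,t}\subseteq\{1,\dots,n_k\}$ is a nonempty batch. The starting point and the batches are chosen independently of the data, so we condition on them and treat them as fixed.

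A round consists of $\tau$ steps. At the end of round $r$, every local model is replaced by the $w$-weighted average $\hat\theta_r$ of the local models. Let $Z_{k,r}$ be the union of the batches of client $k$ in round $r$. The round-averaged generalization error is
\[
\Delta_{\mathrm{FedAvg}}=\frac1R\sum_{r=1}^R\sum_k\frac{w_k}{|Z_{k,r}|}\sum_{i\in Z_{k,r}}\big[R_k(\hat\theta_r)-l(\hat\theta_r,z_{k,i})\big].
\]

\section{Simplified Generalization Bounds}

We state the one-round bound first and the $R$-round bound second. Neither proof depends on the other.

\subsection{One-Round Generalization Bound}

\begin{theorem}\label{one}
Let $\theta_k$ minimize $R_{S_k}$, and let $\hat\theta=\sum_kw_k\theta_k$. Define the expected local generalization error and the expected non-iidness of client $k$ by
\[
\Delta_k=\EX\big[R_k(\theta_k)-R_{S_k}(\theta_k)\big],\qquad
\delta_k=\EX\big[R_{S_k}(\hat\theta)-R_{S_k}(\theta_k)\big].
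\]
Then
\begin{equation}\label{onebound}
\EX\Delta(\hat\theta)\le\sum_kw_k\bigg[\frac{Lw_k^2}{\mu}\,\Delta_k+\sqrt{\frac{2L}{\mu}}\;w_k\,(\delta_k\Delta_k)^{1/2}\bigg].
\end{equation}
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app-one}.\hfill$\Box$

\begin{remark}
Theorem~4.1 of \citet{gs} is (\ref{onebound}) with the larger coefficient $2\sqrt{L/\mu}$ in the second term, under the same hypotheses.
\end{remark}

\noindent\textbf{Discussion.} In Example~\ref{ex}, we have $L=\mu=1$ and $\theta_k$ is the sample mean. Therefore
\[
\Delta_k=\frac{\sigma_k^2}{n_k},\qquad \delta_k=\frac12\EX(\hat\theta-\theta_k)^2,\qquad \EX\Delta(\hat\theta)=\sum_kw_k^2\Delta_k .
\]
If only $\sigma_1$ is nonzero, then $\delta_1=\frac12(1-w_1)^2\Delta_1$, and (\ref{onebound}) is an equality for every $w_1$. So neither of its constants can be lowered.

If instead the clients have equal weights, sample sizes and distributions, then $\delta_k=\frac12(1-\frac1K)\Delta_1$ and $\EX\Delta(\hat\theta)=\Delta_1/K$. The second term of the bound is therefore needed even for iid clients. In particular, the $1/K^2$ rate suggested in the discussion after the original theorem does not hold in general.

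\subsection{$R$-Round Generalization Bound}

\begin{theorem}\label{many}
Suppose that $\EX_{z\sim\mathcal D_k}\|\nabla l(\theta,z)-\nabla R_k(\theta)\|^2\le\sigma^2$ for all $k$ and $\theta$, and that $\eta_t\le2/(L+\mu)$ for all $t$. Then, for every client $k$ and round $r$,
\begin{equation}\label{total}
\sum_{i=1}^{n_k}\Big|\EX\big[R_k(\hat\theta_r)-l(\hat\theta_r,z_{k,i})\big]\Big|\le\Big(w_k+\frac{L-\mu}{2\mu}\,w_k^2\Big)\frac{\sigma^2}{\mu}.
\end{equation}
In particular, if the samples of each round are drawn without replacement, then
\begin{equation}\label{manybound}
\EX\Delta_{\mathrm{FedAvg}}\le\frac1R\sum_{r=1}^R\sum_kw_k\bigg[\frac{2Lw_k^2}{\mu}A+\sqrt{\frac{8L}{\mu}}\;w_k\,(AB)^{1/2}\bigg]
\end{equation}
for any $A,B\ge\sigma^2/(\mu\tau)$, which may depend on $k$ and $r$.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app-many}.\hfill$\Box$

\begin{remark}
Theorem~4.3 of \citet{gs} is (\ref{manybound}) with
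\[
A=\tilde O\bigg(\sqrt{\frac{\mathcal C}{|Z_{k,r}|}}+\frac{\sigma^2}{\mu\tau}\bigg),\qquad
B=\tilde O\bigg(\delta_{k,r}+\frac{\sigma^2}{\mu\tau}\bigg).
\]
Here $\mathcal C$ is the complexity of the model class, and $\tilde O$ hides constant and polylogarithmic factors. The non-iidness $\delta_{k,r}$ is defined like $\delta_k$, using the samples and models of round $r$. When $\delta_{k,r}\ge0$, Theorem~\ref{many} gives this statement with all hidden factors equal to $1$.

Since SGD does not minimize exactly, $\delta_{k,r}$ can also be negative. In the original proof, $B$ stands for a nonnegative quantity $\delta_{k,r}+c\,\sigma^2/(\mu\tau)$, where $c$ is the hidden factor. Replacing $c$ by $c+1$ makes $B\ge\sigma^2/(\mu\tau)$, so this case is covered too.
\end{remark}

\begin{remark}
The original statement leaves the learning rate implicit. Its proof invokes the analysis of \citet{stich}, which uses rates of at most $1/(4L)$, and our range includes these. More generally, if $\eta_t\le\bar\eta<2/L$, then Theorem~\ref{many} applies with $\min\{\mu,\,2/\bar\eta-L\}$ in place of $\mu$.

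Some restriction is necessary. In Example~\ref{ex}, take $\sigma_k=\sigma$, a constant rate $\eta$, and one fresh sample per step. A sample of client $k$ that is followed by $m$ more steps in round $r$ enters $\hat\theta_r$ with coefficient $w_k\eta(1-\eta)^m$. Hence
\begin{equation}\label{sgdex}
\EX\Delta_{\mathrm{FedAvg}}=\big(1-(1-\eta)^\tau\big)\frac{\sigma^2}{\tau}\sum_kw_k^2 .
\end{equation}
For $K=1$, $\eta=3$ and odd $\tau$, this grows exponentially in $\tau$, although the non-iidness is zero.
\end{remark}

\noindent\textbf{Discussion.} Setting $\eta=1$ in (\ref{sgdex}) shows that (\ref{total}) can be an equality. Since (\ref{total}) sums over the whole dataset, it also bounds the error of the final model. With $w_k=1/K$ and $n_k=n$, it gives
\[
\big|\EX\Delta(\hat\theta_R)\big|\le\Big(1+\frac{L-\mu}{2\mu K}\Big)\frac{\sigma^2}{\mu Kn}
\]
for any number of rounds, local steps and passes over the data. Heterogeneity may still increase the empirical risk that FedAvg reaches, but it does not enter this bound.

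\section{Conclusion}

We proved the one-round and $R$-round generalization bounds for FedAvg by centering a local model and a sample gradient, respectively. The proofs use only the quadratic inequalities (\ref{taylor}), independence, and the Cauchy--Schwarz and triangle inequalities. They also give the optimal constant in the first bound and remove the complexity and non-iidness terms from the second.

\appendix

\section{Proof of Theorem~\ref{one}}\label{app-one}

We may assume that every $\Delta_k$ is finite. Since $\Delta_k\ge\EX R_k(\theta_k)-R_k(0)$ and $R_k$ grows quadratically, every $\theta_k$ is then square integrable, and the expectations below are finite.

\begin{proof}
Fix $k$, and write $\theta_k=m+d$ with $m=\EX\theta_k$. Let $V=\EX\|d\|^2$, and let $u=\hat\theta-w_kd$ be the average with $\theta_k$ replaced by $m$. Both $m$ and $u$ are independent of $S_k$. So by (\ref{indep}), the risks $R_k$ and $R_{S_k}$ have the same expectation at each of them.

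At $m$, the lower bound in (\ref{taylor}) gives
\[
\Delta_k=\EX\big[R_k(\theta_k)-R_k(m)\big]+\EX\big[R_{S_k}(m)-R_{S_k}(\theta_k)\big]\ge\mu V,
\]
where the linear terms vanish because $\EX d=0$ and $\nabla R_{S_k}(\theta_k)=0$. At $u$, the upper bound in (\ref{taylor}) gives
\begin{align*}
\EX\big[R_k(\hat\theta)-R_{S_k}(\hat\theta)\big]
&=\EX\big[R_k(\hat\theta)-R_k(u)\big]+\EX\big[R_{S_k}(u)-R_{S_k}(\hat\theta)\big]\\
&\le Lw_k^2V-w_k\EX\inpr{\nabla R_{S_k}(\hat\theta)}{d}
\;\le\;Lw_k^2V+w_k\sqrt{2L\delta_kV}.
\end{align*}
The first inequality uses $\EX\inpr{\nabla R_k(u)}{d}=0$, which holds by independence. The second uses Cauchy--Schwarz and (\ref{self}). Substitute $V\le\Delta_k/\mu$, multiply by $w_k$, and sum over $k$.
\end{proof}

\section{Proof of Theorem~\ref{many}}\label{app-many}

All iterates below are square integrable, because $\|\nabla l(\theta,z)\|\le\|\nabla l(0,z)\|+L\|\theta\|$ and $\nabla l(0,z)$ has finite variance.

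\begin{proof}
Fix $k$, and let $\phi_i=R_k-l(\cdot,z_{k,i})$ for $1\le i\le n_k$. For each $i$, run FedAvg a second time, using $\nabla R_k$ wherever the real run uses $\nabla l(\cdot,z_{k,i})$. Every iterate $u$ of this run is independent of $z_{k,i}$. Hence (\ref{indep}) and the variance assumption give
\begin{equation}\label{centered}
\EX\phi_i(u)=0,\qquad\rms{\nabla\phi_i(u)}\le\sigma .
\end{equation}

Let $\theta_{j,t}$ and $u^i_{j,t}$ be the models of client $j$ just before step $t$ in the two runs, and put
\[
D_{i,t}=\sum_jw_j\rms{\theta_{j,t}-u^i_{j,t}} .
\]
Both runs apply the maps $G_{j,t}$, which contract by (\ref{contract}). The only difference is that, when $i\in\mathcal B_{k,t}$, client $k$ in the second run also subtracts $\eta_t\nabla\phi_i(u^i_{k,t})/|\mathcal B_{k,t}|$. Averaging at the server cannot increase the weighted distance, by the triangle inequality. Therefore
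\[
D_{i,t+1}\le(1-\eta_t\mu)\,D_{i,t}+\eta_tw_k\sigma\,\frac{\mathbf 1\{i\in\mathcal B_{k,t}\}}{|\mathcal B_{k,t}|}.
\]
The last fraction sums to $1$ over $i$. Since $D_{i,0}=0$ and $\eta_t\mu\le1$, induction on $t$ gives
\begin{equation}\label{budget}
\sum_{i=1}^{n_k}D_{i,t}\le\frac{w_k\sigma}{\mu}.
\end{equation}

Now take $t=r\tau$, the moment after the $r$th averaging. All clients hold $\hat\theta_r$ in the real run and a common model $u^i$ in the second run, so $D_{i,t}=\rms{\hat\theta_r-u^i}$. Applying (\ref{taylor}) to $R_k$ and to $l(\cdot,z_{k,i})$ and subtracting, we get
\[
\big|\phi_i(\hat\theta_r)-\phi_i(u^i)\big|\le\|\nabla\phi_i(u^i)\|\,\|\hat\theta_r-u^i\|+\frac{L-\mu}{2}\|\hat\theta_r-u^i\|^2 .
\]
By (\ref{centered}) and Cauchy--Schwarz, $|\EX\phi_i(\hat\theta_r)|\le\sigma D_{i,t}+\frac{L-\mu}{2}D_{i,t}^2$. Summing over $i$, and using (\ref{budget}) together with $\sum_iD_{i,t}^2\le(\sum_iD_{i,t})^2$, proves (\ref{total}).

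Finally, sampling without replacement gives $|Z_{k,r}|\ge\tau$. So for $A,B\ge\sigma^2/(\mu\tau)$, inequality (\ref{total}) and $L\ge\mu$ yield
\[
\frac1{|Z_{k,r}|}\sum_{i\in Z_{k,r}}\EX\phi_i(\hat\theta_r)
\le\Big(\frac{L-\mu}{2\mu}\,w_k^2+w_k\Big)\frac{\sigma^2}{\mu\tau}
\le\frac{2Lw_k^2}{\mu}A+\sqrt{\frac{8L}{\mu}}\;w_k\,(AB)^{1/2}.
\]
Multiplying by $w_k$, summing over $k$ and averaging over $r$ proves (\ref{manybound}).
\end{proof}

\end{document}
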